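# The Usable Part of Mutual Information When Many Decisions Rest on Few White Features

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $m$ independent decisions be based on $n$ features read through a Gaussian or a binary symmetric channel. The features may be arbitrary random functions of the unknown parameters, but they must be white, that is, independent standard normal variables or independent fair bits. A basic function $U$ of the channel quality is defined and shown to be strictly smaller than the mutual information of one reading. For the Gaussian channel it is reduced to a minimization in two variables.

For independent standard normal parameters under squared error, $U$ is exactly the information per feature that can be turned into a reduction of Bayes risk as $n$ and $m/n$ tend to infinity. In the same limit, a variational formula is obtained for the optimal reduction in every finite decision problem with tied best prior actions. For the Gaussian channel and squared error, Karhunen–Loève features are optimal for all normal priors and all $m,n$ if and only if the signal-to-noise ratio is at most one.

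**Index Terms**—Statistical decision theory, Bayes risk, mutual information, feature selection, rate-distortion theory, spin glasses.

## I. Introduction and Motivation

Mutual information is commonly taken to measure what an observation is worth to a decisionmaker. Kanaya and Nakagawa [1], following a suggestion of Berger [2], made this precise. They defined $R(P,L)$ as the least mutual information of an observation whose Bayes risk is at most $L$, and identified it with a rate-distortion function. Their direct theorem leaves the observation channel free. They noted that in practice it must come from a restricted admissible set, as in feature selection. How much of the mutual information can then be used?

We study this question for a large admissible set. The noise in the readings is fixed, and the features may depend on all the parameters in any way, provided that they are white. Equivalently, nature supplies an object with independent attributes, these are read through noise, and the quantities to be decided are any random functions of the object that have the prescribed prior.

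If one reading carries $I$ nats, every achievable risk $L$ satisfies $mR(P,L)\le nI$. When whiteness is dropped, keeping only the power constraint in the Gaussian case, source-channel coding attains this bound asymptotically. We show that under whiteness a strictly smaller number $U$ takes the place of $I$ when $m/n\to\infty$. This holds for normal parameters under squared error, and for finite problems with tied best prior actions. The number $U$ is attained for normal parameters, and also for equiprobable binary categories read through the binary channel. The features that attain it asymptotically are ground states of spin glasses whose couplings are the unknown parameters.

For a normal source and a Gaussian channel, the bound with $I$ is attained at $m=n$ [3]. The model is related to noninteractive simulation, where it is classical that mutual information is not the only obstruction [4]–[6]. The maximal correlation bound [5] settles the normal case for $m\le n$, but it is weaker than the information bound for $m>n$. We know of no earlier converse that improves the constant $I$ when $m/n\to\infty$.

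Our main tool is Fernique's functional, which has recently been related to mutual information and Bayes risk up to constant factors [7], [8]. An exact constant requires its concavity in the covariance (Lemma 1). We claim no novelty for this principle. It appears for transitive spin systems in [9, Prop. 5.5], and our proof adapts a device of [10], where circulations are realized by rotations. The rearrangement inequality for the nuclear norm in [11] gives another route to our Gaussian converse for low signal-to-noise ratios. The limiting ground-state energies are taken from [12]–[14]. The contribution here is the exact solution of the decision problem in the regimes stated.

## II. Definition of the Basic Function and Its Properties

Logarithms are natural. Fix a *quality* $0<r<1$. We treat two kinds of sensors together.

- *Gaussian:* the feature vector $S$ is standard normal in $\mathbb R^n$, and $X=\sqrt r\,S+\sqrt{1-r}\,N$ with independent standard normal noise $N$. One reading carries $I(r)=-\frac12\ln(1-r)$.
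- *Binary:* $S$ is uniform on $\{-1,1\}^n$, and $X$ results from flipping its coordinates independently with probability $(1-\sqrt r)/2$. One reading carries $I(r)=\ln2-h((1-\sqrt r)/2)$, where $h$ is the binary entropy.

Let $\boldsymbol\theta=(\theta_1,\dots,\theta_m)$ have independent components with prior $P$. An observation is *admissible* if it is a Markov chain $\boldsymbol\theta\to S\to X$ with $(S,X)$ as above. The coupling of $\boldsymbol\theta$ and $S$ is arbitrary.

Given a loss $\rho$, let $L(m,n)$ be the infimum of $\frac1m\sum_jE\rho(\theta_j,\psi_j(X))$ over admissible observations and decision functions. Let $L_0$ be the Bayes risk without observation. The total *gain* is
$$\Gamma(m,n)=m\,(L_0-L(m,n)).$$
Data processing and the rate-distortion converse give
$$mR(P,L(m,n))\le nI(r).\tag1$$

A square-integrable, vector-valued function of $S$ has an orthogonal expansion $f=\sum_kf_k$ by Hermite or Walsh degree. Its *profile* is
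$$\xi_f(t)=\sum_{k\ge1}E|f_k(S)|^2\,t^k.$$
More generally, a profile is any series $\xi(t)=\sum_{k\ge1}\xi_kt^k$ with $\xi_k\ge0$. The pair $(S,X)$ is exchangeable, and $E[f(X)\mid S]=T_rf(S)$, where $T_rf=\sum_kr^{k/2}f_k$. Hence $\xi_{T_rf}(t)=\xi_f(rt)$.

Let $\Sigma_n$ be the sphere of radius $\sqrt n$ for Gaussian sensors and the cube $\{-1,1\}^n$ for binary sensors. We use the following known results.

*Ground-State Theorem:* Let $\xi$ be a polynomial profile, and let $H_n$ be the centered Gaussian field on $\Sigma_n$ with covariance $\xi(\langle s,s'\rangle/n)$. Then
$$\mathcal E(\xi)=\lim_{n\to\infty}n^{-1/2}E\max H_n$$
exists. On the sphere ([12, eq. (1.2.3)]; see also [13]),
$$\mathcal E(\xi)=\frac12\min_\phi\left\{\xi_1\phi(0)+\int_0^1\Big(\xi''\phi+\frac1\phi\Big)dt\right\},\tag2$$
where $\phi$ ranges over continuous, nonnegative, nonincreasing, concave functions on $[0,1]$ (for $\xi=0$, read an infimum). On the cube, $\mathcal E$ is the zero-temperature limit of the Parisi formula [14]. In particular, for a standard normal variable $g$,
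$$\mathcal E(\xi)\le\ln Ee^{x|g|}-\frac{x^2}2+\frac{\xi(1)}2,\qquad x=\sqrt{\xi'(1)}.\tag3$$

In (2), rotation invariance identifies the linear part of the field with an external field of limiting strength $\sqrt{\xi_1}$. Inequality (3) comes from the trial measure with mass $1/\beta$ at $0$ and the rest at $1$, as the inverse temperature $\beta$ tends to infinity.

We extend $\mathcal E$ to all profiles as the increasing limit over truncations. It is nondecreasing in the coefficients, and
$$\mathcal E(b\xi)=\sqrt b\,\mathcal E(\xi),\qquad\mathcal E(\xi+\eta)\le\mathcal E(\xi)+\mathcal E(\eta),\qquad\mathcal E(\xi)\le c_0\sqrt{\xi'(1)}.\tag4$$
Here $c_0$ is the value of $\mathcal E$ at the profile $t$, namely $1$ on the sphere and $\sqrt{2/\pi}$ on the cube. The last bound follows from the Sudakov–Fernique inequality, since $1-t^k\le k(1-t)$ on $[-1,1]$.

The basic function is
$$U(r)\triangleq\sup_\xi\Big\{\mathcal E(\xi)-\tfrac12\xi(1/r)\Big\},\tag5$$
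the supremum being over polynomial profiles. By truncation, $\mathcal E(\xi)\le U(r)+\frac12\xi(1/r)$ for every profile. Optimizing the scale of $\xi$ gives the equivalent form
$$\sup_{\xi(1)=1}\mathcal E(\xi(r\,\cdot))=\sqrt{2U(r)}.\tag6$$

*Theorem 1:* For both kinds of sensors, $U(r)<I(r)$ for all $0<r<1$. For binary sensors, $U(r)=r/\pi$ when $r\le1/2$. For Gaussian sensors and every $r$,
$$U(r)=\min\left\{\frac1{2z}\ln\Big(1+\frac z\lambda\Big):\ z\ge0,\ \lambda>0,\ z+k\lambda\le r^{-k}\ \text{for }k=1,2,\dots\right\},\tag7$$
where the objective means $1/(2\lambda)$ at $z=0$. In particular, for Gaussian sensors $U(r)=r/2$ when $r\le1/2$ and $U(r)=r^2$ when $1/2\le r\le2/3$, while $U(r)\ge r^2$ always.

*Proof:* Since $\xi'(1)\le\xi(1/r)\max_kkr^k$, (4) gives $U(r)\le\frac12c_0^2\max_kkr^k$. The maximum is $r$ for $r\le1/2$ and $2r^2$ for $1/2\le r\le2/3$. Profiles $bt$ give $U(r)\ge c_0^2r/2$. On the sphere, (2) gives $\mathcal E(bt^2)=\sqrt{2b}$, whence $U(r)\ge r^2$. This proves the explicit values.

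Next we prove (7). Its objective is the convex function
$$V(z,\lambda)=\frac12\int_0^1\frac{dt}{\lambda+z(1-t)}.$$
At $\phi(t)=\lambda+z(1-t)$, the functional in (2), including the factor $\frac12$, equals
$$V(z,\lambda)+\tfrac12\sum_k\xi_k(z+k\lambda).\tag8$$
Thus $U(r)\le V(z,\lambda)$ at every feasible point.

The feasible set is bounded, $V\to\infty$ on it as $\lambda\to0$, and all but finitely many constraints are redundant. Hence a minimizer $(z^*,\lambda^*)$ exists. By the Kuhn–Tucker theorem there are multipliers $\xi_k\ge0$, supported on the active constraints, such that this point minimizes (8) over all $z\ge0$, $\lambda>0$. They are not all zero, since $V$ alone has no minimum. The minimum of (8) is then $V(z^*,\lambda^*)+\frac12\xi(1/r)$.

Since $k\mapsto r^{-k}$ is strictly convex, at most two constraints are active, and they are consecutive. So $\xi=\xi_kt^k+\xi_{k+1}t^{k+1}$ for some $k$. It remains to show that affine functions suffice in (2) for such a profile.

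If $k=1$, then $\xi''$ is constant, and replacing $\phi$ by its mean does not increase the functional.

If $k\ge2$, put $\chi=(\xi'')^{-1/2}$, which is nonincreasing and log-convex (cf. [12, Thm. 1.13]). The integrand $\phi/\chi^2+1/\phi$ decreases when $\phi$ moves toward $\chi$. It therefore suffices to find a nonincreasing affine function lying pointwise between $\phi$ and $\chi$. The set $\{\phi>\chi\}$ is an interval. If it is nonempty, the extended chord of $\chi$ through its endpoints works, by concavity of $\phi$ and convexity of $\chi$. If it is empty, take a separating affine function, and replace it by its value at $0$ if it is increasing. This proves (7).

For strictness in the Gaussian case, take $z=1-\epsilon$ and $\lambda=1/r-z$, where $0<\epsilon<\min\{1,(1/r-1)^2\}$. This point is feasible, because
$$r^{-k}\ge1+k(1/r-1)+(k-1)(1/r-1)^2.$$
Its objective $-\ln(1-zr)/(2z)$ is strictly increasing in $z$ and equals $I(r)$ at $z=1$.

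In the binary case, (3) and $\xi(1/r)\ge\xi(1)+(1/r-1)\xi'(1)$ give
$$U(r)\le\max_{x\ge0}\Big\{\ln Ee^{x|g|}-\frac{x^2}{2r}\Big\},$$
and the maximum is attained. Since $I(r)=\max_y\{\sqrt r\,y-\ln\cosh y\}$, for each $x$ we have $x|g|<I(r)+\ln\cosh(xg/\sqrt r)$ almost surely. Exponentiating and averaging shows that the expression in braces is less than $I(r)$. ∎

We now connect $\mathcal E$ with couplings. For a square-integrable vector $Y\in\mathbb R^M$, Fernique's functional is
$$w(Y)=\sup E\langle G,Y\rangle,$$
the supremum being over couplings of $Y$ with a standard normal vector $G$. It is positively homogeneous, subadditive, and invariant under translations and linear isometries. Consequently
$$w(BY)=w((B^TB)^{1/2}Y),\qquad|w(Y)-w(Y')|\le w(Y-Y')\le(M\,E|Y-Y'|^2)^{1/2}.\tag9$$

We also need its standard regularization. Let $Y=y_J$, where $J$ has probabilities $p_1,\dots,p_k>0$. For an integrable vector $\zeta$ and $\beta>0$, put
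$$F_\beta(\zeta,Y)=\min_{a\in\mathbb R^k}\Big\{\frac1\beta E\ln\sum_jp_je^{\beta(a_j+\langle\zeta,y_j\rangle)}-\sum_jp_ja_j\Big\}.\tag{10}$$
The minimum exists, since the objective is coercive modulo constant vectors. By Gibbs' inequality, every coupling of $\zeta$ and $J$ satisfies
$$E\langle\zeta,Y\rangle\le F_\beta(\zeta,Y)+I(\zeta;J)/\beta.\tag{11}$$
At a minimizer, draw $J$ given $\zeta$ with probabilities proportional to the summands in (10). Stationarity shows that $J$ has law $p$, and (11) is then an equality. In particular, some coupling has $E\langle\zeta,Y\rangle\ge F_\beta(\zeta,Y)$.

*Lemma 1:* For every square-integrable $Y$, the function $K\mapsto w(K^{1/2}Y)$ is continuous and concave on positive semidefinite matrices.

*Proof:* By (9), the function is continuous and we may assume that $Y$ takes $k\ge2$ values. By (11), it is then a uniform limit of $F_\beta(G,K^{1/2}Y)$ as $\beta\to\infty$, and by scaling it suffices to treat $\beta=1$.

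The quantity $F_1$ depends only on the Gram matrix of the differences between the first $k-1$ values and the last. It is continuous in that matrix, which is linear in $K$. It is thus enough to prove concavity near each positive definite Gram matrix. Realize this matrix by a basis $y_1,\dots,y_{k-1}$ of $\mathbb R^{k-1}$, and set $y_k=0$. A line through it has the form $(y_i^T(\mathrm{Id}+\epsilon D)y_j)_{i,j}$ with $D$ symmetric.

Let $a$ minimize (10) at $\epsilon=0$. For $b\in\mathbb R^k$, put
$$q(\epsilon)=E\ln\sum_jp_j\exp\Big(a_j+\frac{\epsilon b_j}2+\langle(\mathrm{Id}+\epsilon D)^{1/2}G,y_j\rangle\Big)-\sum_jp_j\Big(a_j+\frac{\epsilon b_j}2\Big).$$
This smooth function majorizes $F_1$ along the line and touches it at $0$. A continuous function whose upper symmetric second derivative is everywhere nonpositive is concave. So we need only find $b$ with $q''(0)\le0$.

Put $\varphi(x)=\ln\sum_jp_je^{a_j+\langle x,y_j\rangle}$. Given $G$, draw $J$ and $J'$ independently with probabilities $\pi_j(G)=p_je^{a_j+\langle G,y_j\rangle-\varphi(G)}$. Put $d=y_J-y_{J'}$, so that $E[dd^T\mid G]=2\nabla^2\varphi(G)$. For a square matrix $A$, define
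$$Z_A=\langle AG,d\rangle,\qquad\mu_A=E[Z_A\mid J,J'].$$
Differentiation and Gaussian integration by parts give
$$8q''(0)=E(Z_D+b_J-b_{J'})^2-E|Dd|^2.\tag{12}$$

Given $(J,J')$, the negative log-density of $G$ has Hessian $\mathrm{Id}+2\nabla^2\varphi\succ\mathrm{Id}$. The Brascamp–Lieb inequality [15] bounds a covariance by the mean inverse of this Hessian. Hence $C=\operatorname{Cov}(G\mid J,J')\prec\mathrm{Id}$, and
$$Q(A,A')=E\,d^TA(\mathrm{Id}-C)A'^Td$$
is an inner product on matrices.

Two integrations by parts yield
$$EZ_AZ_{A'}=E\,d^TAA'^Td+2\sum_{i,j,l,u}A_{ij}A'_{lu}\,E\,\partial_{ijlu}\varphi(G).$$
The last sum vanishes when $A'=\Omega$ is antisymmetric. Subtracting the conditional covariance, we obtain
$$E\mu_A\mu_\Omega=Q(A,\Omega).\tag{13}$$
In particular, $\Omega\mapsto\mu_\Omega$ is injective. Also, by rotation invariance of $G$,
$$E\mu_\Omega(b_J-b_{J'})=2E\Big\langle\Omega G,\nabla\sum_jb_j\pi_j(G)\Big\rangle=0.$$

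The functions $\mu_\Omega$ and the functions $b_J-b_{J'}$ thus form orthogonal spaces of dimensions $\binom{k-1}2$ and $k-1$. Together they fill the $\binom k2$-dimensional space of antisymmetric functions of $(J,J')$. We may therefore choose $b$ and $\Omega$ with $\mu_D+b_J-b_{J'}=\mu_\Omega$.

By (13), $E\mu_\Omega^2=Q(\Omega,\Omega)=Q(D,\Omega)$. The Cauchy–Schwarz inequality then gives $E\mu_\Omega^2\le Q(D,D)$. Therefore
$$E(Z_D+b_J-b_{J'})^2=E\mu_\Omega^2+E\,d^TDCDd\le E|Dd|^2,$$
and (12) is nonpositive. ∎

This lemma allows a decision rule to be averaged over the symmetries of the sensors. Let $O$ be a uniformly distributed $n\times n$ orthogonal matrix in the Gaussian case, and a uniformly distributed signed permutation matrix in the binary case.

Let $f$ be a vector-valued polynomial of degree at most $p$ in $d\le n$ variables, regarded as a function of the first $d$ coordinates. Let $v(s)$ list the monomials of degree at most $p$ in $n$ variables, only the multilinear ones in the binary case. Write $f(Os)=B_Ov(s)$, and define
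$$f^{[n]}=(E\,B_O^TB_O)^{1/2}\,v.$$
Thus
$$\langle f^{[n]}(s),f^{[n]}(s')\rangle=E_O\langle f(Os),f(Os')\rangle.\tag{14}$$

*Lemma 2:* For both kinds of sensors the following hold.

a) If $f$ is a polynomial of mean zero, then $f^{[n]}$ has mean zero and profile $\xi_f$, and $n^{-1/2}w(f^{[n]}(S))\to\mathcal E(\xi_f)$.

b) Every square-integrable function $f$ of $d$ features, with values in a Euclidean space of any finite dimension, satisfies
$$w(f(S))\le\sqrt d\ \mathcal E(\xi_f).\tag{15}$$

*Proof:* a) Let $(S,S')$ be a feature vector and a reading with coordinatewise correlation $t$. Any function $g$ has $E\langle g(S),g(S')\rangle=|Eg|^2+\xi_g(t)$. The law of this pair is invariant under $O$, so (14) gives the mean and the profile.

Put $H(s)=\langle G,f^{[n]}(s)\rangle$. On $\Sigma_n$ its covariance has the form $\kappa_n(\langle s,s'\rangle/n)$. We claim that $\kappa_n$ is a polynomial of degree at most $p$ whose coefficients tend to those of $\xi_f$.

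On the sphere, take $s=\sqrt n\,e_1$ and $s'=\sqrt n(te_1+\sqrt{1-t^2}\,e_2)$. Reflection in the second coordinate shows that only even powers of $\sqrt{1-t^2}$ occur in (14), so $\kappa_n$ is a polynomial of degree at most $p$. The first $d$ coordinates of $Os$ and $Os'$ converge, with all moments, to normal vectors of correlation $t$. Hence $\kappa_n(t)\to\xi_f(t)$ for each $t$.

On the cube, $\kappa_n$ is obtained from $\xi_f$ by replacing $t^k$ with the mean product of the numbers $s_is_i'$ over $k$ distinct indices. By Newton's identities, this mean is a polynomial of degree at most $k$ in $t$. Comparison with sampling with replacement shows that it differs from $t^k$ by $O(1/n)$ at every attainable $t$. This proves the claim.

Let $\delta_n=\max_{[-1,1]}|\kappa_n'-\xi_f'|$, which tends to zero. Compare $H$ with the field $H_n$ of covariance $\xi_f(\langle s,s'\rangle/n)$. Adding to either one an independent linear field of covariance $\delta_n\langle s,s'\rangle/n$ makes its increments dominate those of the other. By the Sudakov–Fernique inequality, their expected maxima differ by at most $\sqrt{n\delta_n}$. Thus
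$$n^{-1/2}E\max_{\Sigma_n}H\to\mathcal E(\xi_f).$$

Let $s_H$ be a measurable maximizer, and take $O$ independent of $H$. Then $H\circ O$ has the law of $H$, and its maximizer $O^{-1}s_H$ is uniform on $\Sigma_n$. Hence $w(f^{[n]}(\hat S))=E\max_{\Sigma_n}H$ for uniform $\hat S$. This settles the binary case.

In the Gaussian case write $S=\tau\hat S$ with $\tau=|S|/\sqrt n$, and split $H$ into homogeneous parts $H^{(l)}$. The preceding comparison, applied to the homogeneous parts of $f$, together with Gaussian concentration gives $\|\max_{\Sigma_n}|H^{(l)}|\|_2=O(\sqrt n)$. Under any coupling, therefore,
$$E|H(S)-H(\hat S)|\le\sum_{l\le p}\|\tau^l-1\|_2\,\big\|\max_{\Sigma_n}|H^{(l)}|\big\|_2=o(\sqrt n).$$
This proves a).

b) By (9) and truncation, assume that $f$ is a polynomial of mean zero. Split $n=Nd$ features into blocks $s^1,\dots,s^N$, and put
$$g(s)=N^{-1/2}(f(s^1),\dots,f(s^N)).$$
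Independent couplings give $w(g(S))\ge\sqrt N\,w(f(S))$.

Write $g(Os)=B'_Ov(s)$. For each fixed $O$, this vector has at $s=S$ the law of $g(S)$. Moreover $E\,B_O'^TB_O'=E\,B_O^TB_O$. Lemma 1 and Jensen's inequality give $w(g(S))\le w(f^{[n]}(S))$. Divide by $\sqrt N$, let $N\to\infty$, and apply a). ∎

## III. Main Theorems

In Theorems 2 and 3 the parameters are independent standard normal variables and the loss is squared error. Then $L_0=1$ and $R(P,L)=\frac12\ln(1/L)$. An estimator $\delta$ has gain
$$2E\langle\boldsymbol\theta,T_r\delta(S)\rangle-E|\delta(X)|^2.\tag{16}$$

*Theorem 2 (Decisionmaking Theorem):* For either kind of sensor, every $0<r<1$, and every $\eta>0$,
$$\Gamma(m,n)\ge2n\,(U(r)-\eta)$$
whenever $n$ and $m/n$ are sufficiently large.

*Proof:* Choose a polynomial profile with $\mathcal E(\xi)-\frac12\xi(1/r)>U(r)-\eta/2$. The function $f(s)=\sum_k\sqrt{\xi_k}\,s_1\cdots s_k$ has this profile. Take $m$ equal to the dimension of $f^{[n]}$, and put $\delta=\sqrt n\,T_r^{-1}f^{[n]}$. By Lemma 2a), the supremum of (16) over couplings is
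$$2\sqrt n\,w(f^{[n]}(S))-n\,\xi(1/r)=2n\Big(\mathcal E(\xi)-\tfrac12\xi(1/r)+o(1)\Big).$$
Hence some fixed pair $(m_1,n_1)$ admits a scheme with gain at least $2n_1(U(r)-\eta/2)$.

For $m/n\ge m_1/n_1$, use $\lfloor n/n_1\rfloor$ independent copies of this scheme. Fill the remaining features with independent noise, and estimate the remaining parameters by zero. ∎

*Theorem 3 (Converse Theorem):* For either kind of sensor, every $0<r<1$, and all $m$ and $n$,
$$\Gamma(m,n)\le2n\,U(r).$$

*Proof:* Let $\delta$ be square integrable and put $\xi=\xi_{T_r\delta}/n$. Then $E|\delta(X)|^2\ge n\,\xi(1/r)$. By (15) and (4), every coupling satisfies
$$E\langle\boldsymbol\theta,T_r\delta(S)\rangle\le n\,\mathcal E(\xi)\le nU(r)+\tfrac n2\,\xi(1/r).$$
Substitute both bounds in (16). ∎

Together the two theorems give
$$\frac mnR(P,L(m,n))\to U(r)<I(r)\qquad\text{as }n\to\infty,\ m/n\to\infty.\tag{17}$$
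The converse applies in particular when $S$ is a function of $\boldsymbol\theta$, in which case the observation carries the full $nI(r)$ nats about the parameters.

For Gaussian sensors at $r=1/2$, the usable fraction $U/I$ is $1/(2\ln2)\approx0.72$. For binary sensors it tends to $2/\pi$ as $r\to0$. For Gaussian sensors with $1/2\le r\le2/3$, a quadratic profile is optimal. The construction then points $S$ along the leading eigenvector of a symmetric matrix whose entries are linear in the parameters.

The converse also has consequences at finite ratios $m/n$.

*Theorem 4:* Let the sensors be Gaussian and the loss be squared error.

a) Let $r\le1/2$, and let $\boldsymbol\theta$ be any normal vector with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_m>0$. For every $n$, the largest reduction of total mean squared error over all white features is
$$r\sum_{i\le\min(m,n)}\lambda_i.$$
It is attained by the normalized Karhunen–Loève coordinates. For every $r>1/2$ this statement fails for some $m$ and $n$, even with identity covariance.

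b) Let the parameters be independent and standard normal, and let $0<r<1$. If $m/n\to\tau\in(0,\infty)$ and $\tau\ne1$, then
$$\liminf L(m,n)>(1-r)^{1/\tau}.$$
Thus among finite positive ratios, (1) is asymptotically attained only at $\tau=1$.

*Proof:* a) After centering and rotating, write $\theta_i=\sqrt{\lambda_i}\,G_i$. Let $c(S)=E[G\mid S]$, so that $E[G\mid X]=T_rc(X)$. Let $K$ be the covariance of this estimate. Since $c$ has mean zero and covariance at most $\mathrm{Id}$, we have $K\preceq r\,\mathrm{Id}$. Theorems 1 and 3 give $\operatorname{tr}K\le nr$. The gain $\sum_i\lambda_iK_{ii}$ is therefore at most the stated value.

Taking $S_i=G_i$ for $i\le\min(m,n)$, and independent noise for any other features, attains it. For $r>1/2$ we have $2U(r)\ge2r^2>r$, so Theorem 2 gives a gain larger than $nr$.

b) If $\tau<1$, the bound $K\preceq r\,\mathrm{Id}$, which holds for all $r$, gives $L\ge1-r>(1-r)^{1/\tau}$.

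Let $\tau>1$. By (1), the lower limit is at least $D=(1-r)^{1/\tau}$. Suppose that a sequence of couplings has Bayes risks $D_\nu\to D$.

Let $e_\nu(s)=\xi_c(s)/m$ be the gain per parameter of the $\nu$th coupling when it is read at quality $s$. Its coefficients are nonnegative and sum to at most one. Along a subsequence, $e_\nu$ converges on $[0,1)$ to a profile $e$. By (1),
$$e(s)\le b(s)\triangleq1-(1-s)^{1/\tau},$$
with equality at $s=r$. Hence $e'(r)=b'(r)=D/(\tau(1-r))$.

Put $Y=E[\boldsymbol\theta\mid X]$. The mean divergence of the posterior from $N(Y,D_\nu\mathrm{Id})$ is
$$I(\boldsymbol\theta;X)-\frac m2\ln\frac1{D_\nu}=o(m).$$
Talagrand's inequality [16] bounds the squared Wasserstein distance to this normal law by $2D_\nu$ times the divergence. So there is a vector $\tilde{\boldsymbol\theta}$, with conditional law $N(Y,D_\nu\mathrm{Id})$ given $X$, such that $E|\boldsymbol\theta-\tilde{\boldsymbol\theta}|^2=o(m)$.

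Given $X$, the vector $S'=(S-\sqrt r\,X)/\sqrt{1-r}$ is white. Let $X'$ be a reading of $S'$ of quality $1/2$, made with fresh noise. Theorem 3, applied conditionally on $X$, gives
$$E\big|E[\tilde{\boldsymbol\theta}\mid X,X']-Y\big|^2\le nD_\nu/2.$$

The pair $(X,X')$ amounts to two independent readings of $S$ with signal-to-noise ratios $r/(1-r)$ and $1/(1-r)$. It is thus equivalent to one reading of quality $s=(1+r)/2$. Replacing $\tilde{\boldsymbol\theta}$ by $\boldsymbol\theta$ and passing to the limit, we obtain
$$e(s)-e(r)\le\frac D{2\tau}=e'(r)(s-r).$$
A profile satisfying this is linear. Then $b(r)=rb'(r)$, which is impossible because $b$ is strictly convex and $b(0)=0$. ∎

We turn to finite decision problems, the setting of [1]. One more lemma is needed. It rests on Lindeberg's replacement method for smoothed maxima, as in [17].

Let $\zeta$ and $\zeta'$ each consist of $m$ independent, identically distributed blocks in $\mathbb R^q$ with mean zero, identity covariance, and finite third absolute moment. Let $\Psi$ be a function of $n$ readings with values in $(\mathbb R^q)^m$, each block having norm at most $B$. Write
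$$M(\zeta,\Psi,r)=\sup E\langle\zeta,\Psi(X)\rangle,$$
the supremum being over admissible chains $\zeta\to S\to X$ of quality $r$. For a standard normal vector $G$ we have $M(G,\Psi,r)=w(T_r\Psi(S))$.

*Lemma 3:* If $0<r<r'<1$, then
$$M(\zeta,\Psi,r)\le M(\zeta',\Psi,r')+A\,n^{2/3}m^{1/3},$$
where $A$ depends only on $r$, $r'$, $B$, and the two block laws.

*Proof:* Factor the noise as $S\to S'\to X$, with qualities $r/r'$ and $r'$. Then $S'$ is white, $I(\zeta;S')\le nI(r/r')$, and $E\langle\zeta,\Psi(X)\rangle=E\langle\zeta,Y\rangle$ for $Y=T_{r'}\Psi(S')$. At an arbitrarily small cost, replace $Y$ by a finite-valued function of $S'$ with the same bound on its blocks. By (11),
$$E\langle\zeta,Y\rangle\le F_\beta(\zeta,Y)+nI(r/r')/\beta.$$

Consider the logarithmic term in (10) as a function of $\zeta$. Its third derivative along a vector $u$ in one block is $\beta^2$ times a third central moment of a variable bounded by $B|u|$. It is therefore at most $8\beta^2B^3|u|^3$ in absolute value. Replacing the blocks one at a time and matching two moments gives
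$$|F_\beta(\zeta,Y)-F_\beta(\zeta',Y)|\le A'\beta^2m,$$
since the estimate is uniform in $a$.

Some coupling has $E\langle\zeta',Y\rangle\ge F_\beta(\zeta',Y)$. It extends to a coupling of $\zeta'$ with $S'$ by drawing $S'$ from its conditional law given $Y$. Finally take $\beta=(n/m)^{1/3}$. ∎

Now let the parameter and action sets be finite, and let $P$ have full support. Let $\mathcal A_0$ be the set of actions whose prior risk is $L_0$. For every action $\alpha$, put
$$u_\alpha(\theta)=E_P\,\rho(\cdot,\alpha)-\rho(\theta,\alpha),$$
regarded as a vector in $L^2(P)$. Define
$$\sigma^2=\max_\omega\sum_{\alpha\in\mathcal A_0}\omega(\alpha)|u_\alpha-\bar u|^2,\qquad\bar u=\sum_{\alpha}\omega(\alpha)u_\alpha,$$
the maximum being over distributions $\omega$ on $\mathcal A_0$. Thus $\sigma>0$ exactly when two actions with different losses are tied for best at the prior.

A decision function $\psi$ of finitely many readings, with values in $\mathcal A_0$, gives a vector-valued function $x\mapsto u_{\psi(x)}$. Let $\Xi$ be the convex hull of the profiles of all such functions, and put
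$$C(r)=\sup_{\xi\in\Xi}\mathcal E(\xi(r\,\cdot)).$$

*Theorem 5:* Consider a finite decision problem with $\sigma>0$, either kind of sensor, and $0<r<1$. As $n\to\infty$ and $m/n\to\infty$,
$$L(m,n)=L_0-(C(r)+o(1))\sqrt{n/m}.\tag{18}$$
Moreover $C(r)\le\sigma\sqrt{2U(r)}$, with equality if the sensors are binary and $|\mathcal A_0|=2$. In the same limit,
$$\limsup\frac mnR(P,L(m,n))\le U(r)<I(r).\tag{19}$$

*Proof:* Every $\xi\in\Xi$ has $\xi(1)\le\sigma^2$, so (6) gives the bound on $C(r)$. For binary sensors and two tied actions, choosing the action by the parity of $k$ readings gives the profile $\sigma^2t^k$. Then $\Xi$ contains every polynomial profile with $\xi(1)=\sigma^2$, and (6) gives equality.

The function $C$ is continuous on $(0,1)$, because (4) gives
$$0\le C(r')-C(r)\le\sigma\max_k\sqrt{k(r'^k-r^k)}\qquad(r<r').$$

Choose an orthonormal basis of the mean-zero functions in $L^2(P)$, and identify each $u_\alpha$ with its coordinates. Let $\zeta$ have as its $j$th block the values of the basis functions at $\theta_j$. Decision functions $\psi_j$ with values in $\mathcal A_0$ then have gain $E\langle\zeta,\Psi(X)\rangle$, where $\Psi=(u_{\psi_j})_{j\le m}$.

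We first prove the upper bound on the gain in (18). Given arbitrary decision functions, replace each action outside $\mathcal A_0$ by a fixed action in $\mathcal A_0$. Let $N(x)$ be the number of replacements at $x$. Let $\kappa>0$ be the least excess prior risk of an action outside $\mathcal A_0$; if there is no such action, this step is unnecessary.

The gain falls by at most $E\Delta-\kappa EN(X)$. Here, for fixed $x$ and under the prior, $\Delta$ is a sum of $N(x)$ independent centered variables bounded by a constant $B$. Hoeffding's lemma and the variational formula for divergence give
$$t\,E\Delta-\tfrac12t^2B^2\,EN(X)\le I(\boldsymbol\theta;X)\le nI(r).$$
Taking $t=2\kappa/B^2$ shows that the replacement costs $O(n)$.

After the replacement, the profile of $\Psi$ is $m$ times a member of $\Xi$. For any $r'\in(r,1)$, Lemma 3 and (15) give
$$\Gamma(m,n)\le\sqrt{mn}\,C(r')+O(n^{2/3}m^{1/3})+O(n).$$
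Divide by $\sqrt{mn}$, let $m/n\to\infty$, and then let $r'\downarrow r$.

For the lower bound, fix $r_1<r$, $\epsilon>0$, and a member $\xi$ of $\Xi$. It is a combination, with weights $c_i$, of the profiles of finitely many $u_{\psi_i}$. Let $g_i$ be $T_{r_1}u_{\psi_i}$ minus its mean, let $g_i^p$ be its truncation at degree $p$, and put $f=(\sqrt{c_i}\,g_i^p)_i$. Take $p$ so large that
$$\mathcal E(\xi_f)\ge\mathcal E(\xi(r_1\cdot))-\epsilon,\qquad\xi'_{g_i-g_i^p}(1)\le\epsilon^2\quad\text{for all }i.$$
By Lemma 2a), fix $n_1$ with $w(f^{[n_1]}(S))\ge\sqrt{n_1}\,(\mathcal E(\xi_f)-\epsilon)$.

Draw independent pairs $(i_j,O_j)$, where $i_j$ has law $(c_i)$ and $O_j$ is an independent uniform symmetry in dimension $n_1$. Decide on $\theta_j$ by $\psi_{i_j}(O_jX)$.

Write the part of $m^{-1/2}T_{r_1}\Psi$ of degrees $1$ to $p$ as $B_mv$. By the law of large numbers, $B_m^TB_m$ converges almost surely to the matrix $E\,B_O^TB_O$ that defines $f^{[n_1]}$. Fix a realization for which it does. Then $w(B_mv(S))\to w(f^{[n_1]}(S))$ by continuity. The part of degree above $p$ has $w\le\epsilon\sqrt{n_1}$, by (15) and (4).

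Hence (9) and Lemma 3, now applied from $G$ to $\zeta$, give for all large $m$
$$\Gamma(m,n_1)\ge\sqrt{mn_1}\,\big(\mathcal E(\xi(r_1\cdot))-4\epsilon\big).$$
For general $n$, form $\lfloor n/n_1\rfloor$ groups of features and share the parameters among them as evenly as possible. This gives
$$\liminf\frac{\Gamma(m,n)}{\sqrt{mn}}\ge\mathcal E(\xi(r_1\cdot))-4\epsilon.$$
Let $\epsilon\to0$, optimize over $\xi$, and let $r_1\uparrow r$. This proves (18).

Finally, let $\omega$ attain $\sigma^2$. For small $t>0$, the test channel
$$W(\alpha\mid\theta)=\omega(\alpha)\big(1+t\,(u_\alpha(\theta)-\bar u(\theta))\big)$$
has risk $L_0-t\sigma^2$ and mutual information $t^2\sigma^2/2+O(t^3)$. Thus $R(P,L_0-\gamma)\le(1+o(1))\gamma^2/(2\sigma^2)$ as $\gamma\to0$. Combining this with (18) gives (19). ∎

As an example, take equiprobable binary categories, zero-one loss, and binary sensors. Then $\sigma=1/2$, and the least expected frequency of wrong categorization is
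$$\frac12-(1+o(1))\sqrt{\frac{U(r)\,n}{2m}}.$$
Inequality (1) would permit the same expression with $I(r)$ in place of $U(r)$. For $r\le1/2$ we have $U(r)=r/\pi$. This value is attained by dividing the parameters into $n$ nearly equal groups of odd size and using the majority of each group as a feature.

## IV. Conclusion

When many independent decisions rest on few white features read through Gaussian or binary symmetric noise, mutual information overstates what the observation can do, at every noise level, for the problems treated here. The basic function $U(r)$ is its exact replacement for normal parameters under squared error, and for equiprobable binary categories read by binary sensors. It is an upper bound for every finite problem with tied best prior actions, whose leading constant is given by (18).

Several cases remain open. For Gaussian sensors with $r>1/2$ and a finite ratio $m/n>1$, we have shown that the information bound is not attained, but we have not found the least risk. For binary sensors with $r>1/2$, $U(r)$ is determined only through the variational formula (5). Finite problems with a unique best prior action, and other observation channels, are not covered.

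## References

[1] F. Kanaya and K. Nakagawa, "On the practical implication of mutual information for statistical decisionmaking," *IEEE Trans. Inform. Theory*, vol. 37, no. 4, pp. 1151–1156, 1991.

[2] T. Berger, *Rate Distortion Theory*. Englewood Cliffs, NJ: Prentice-Hall, 1971.

[3] T. J. Goblick, "Theoretical limitations on the transmission of data from analog sources," *IEEE Trans. Inform. Theory*, vol. 11, 1965.

[4] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inform. Theory*, vol. 2, 1973.

[5] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

[6] S. Kamath and V. Anantharam, "On non-interactive simulation of joint distributions," *IEEE Trans. Inform. Theory*, vol. 62, 2016.

[7] J. Liu, "Simple and sharp generalization bounds via lifting," preprint, 2025.

[8] E. M. Khribch and B.-E. Chérief-Abdellatif, "Information, estimation and the sub-Gaussian comparison theorem," arXiv:2612.31552.

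[9] H.-B. Chen, F.-H. Ho, and V. Issa, "Free energy of non-convex vector spin glasses," arXiv:2610.18744.

[10] "Sullivan's multi-bubble isoperimetric conjecture and its spherical analogue," arXiv:2612.10723.

[11] "Synthetic geometry of measure-valued maps," arXiv:2612.50625.

[12] A. Jagannath and I. Tobasco, "Low temperature asymptotics of spherical mean field spin glasses," *Commun. Math. Phys.*, vol. 352, 2017. Numbering follows arXiv:1602.00657.

[13] W.-K. Chen and A. Sen, "Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models," *Commun. Math. Phys.*, vol. 350, 2017.

[14] D. Panchenko, "The Parisi formula for mixed $p$-spin models," *Ann. Probab.*, vol. 42, 2014.

[15] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

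[16] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[17] S. Chatterjee, "A simple invariance theorem," arXiv:math/0508213, 2005.
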